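# Strong consistency over rising thresholds and limit laws for an entropy-based measure of change in extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naveau, Guillou and Rietsch (2014) compared the excesses of two samples through a rank estimator of an approximate Kullback–Leibler divergence. They proved its strong consistency at a fixed threshold, for independent data, under conditions on moments, tails and sample sizes. We remove these conditions for continuous distributions and allow any polynomial mixing rate. For independent data with comparable sample sizes and a divergence bounded in the threshold, we then prove consistency uniformly over rising thresholds. When the tails satisfy $\bar F=\bar G^\theta$ with $0<\theta\le1$, and the smaller expected number of excesses is non-decreasing, this uniform law holds if and only if that number grows faster than $\log\log n\,(\log\log\log n)^{1/\theta}$. Still for independent data, we characterize root-$n$ convergence at a fixed threshold, and we obtain the null distribution and local power of the associated test at deterministic thresholds.

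## 1. Introduction

Whether the largest temperatures or rainfall amounts of one period are distributed like those of another is a recurring question in climate studies. Naveau et al. (2014) addressed it without fitting a parametric tail. They approximated the Kullback–Leibler divergence between the excesses above a threshold $u$ by a functional $K(u)$ of the two survival functions, and they estimated it by a rank statistic $\hat K(u)$. Their Theorem 1 states that $\hat K(u)\to K(u)$ almost surely. It assumes independent observations, asymptotically proportional sample sizes, two finite second moments, and auxiliary sequences that link the two tails.

That theorem leaves three issues open. Daily records are serially dependent. The threshold is fixed, although $K(u)$ approximates the divergence only when $u$ tends to the upper endpoint. Finally, consistency gives neither a rate nor a null distribution.

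Several earlier results bear on these issues. If one of the two distributions is known, one half of $\hat K(u)$ becomes a Hill-type statistic (see Rodionov, 2017). For the Hill estimator, Deheuvels et al. (1988) identified $\log\log n$ as the critical number of extremes for strong consistency, and the same order governs the ratio limit theorems of Wellner (1978). We will see that it is not sufficient here.

Each half of $\hat K(u)$ is also a linear placement statistic (Orban and Wolfe, 1982; Kim et al., 2011) and a Fisher combination of conformal $p$-values. Bates et al. (2023) derived the root-$n$ null limit of that combination. These results do not give the null law of $\hat K(u)$, because the leading terms of the two halves cancel. Gnettner et al. (2023) studied a similar cancellation for depth ranks. What remains in our case resembles the weighted $L_2$ functionals of Csörgő and Horváth (1988). Recently, Engelke et al. (2026) obtained chi-squared and normal limits for a Kullback–Leibler statistic for multivariate extremes. Their statistic is built on a fixed finite partition and differs from $\hat K(u)$.

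We keep the estimator of Naveau et al. (2014) unchanged and strengthen their theorem on all three issues. Section 2 collects the properties of $K(u)$ that we need. Section 3 states the results, and Section 4 applies them to threshold choice and testing. The Appendix contains the proofs.

## 2. Divergence between excesses

Throughout, $X$ and $Y$ have continuous distribution functions $F$ and $G$, tails $\bar F$ and $\bar G$, and upper endpoints $x_F$ and $x_G$. We set $\tau=\min(x_F,x_G)$, $\log_2=\log\log$ and $\log_3=\log\log\log$.

**DEFINITION 1.** *For $u<\tau$, let $X_u=[X\mid X>u]$, with distribution function $F_u$ and tail $\bar F_u(x)=\bar F(x)/\bar F(u)$ for $x\ge u$. Define $Y_u$ and $G_u$ likewise. Allowing the value $+\infty$, put*
$$H_1(u)=\mathbb E\{-\log\bar G_u(X_u)\},\qquad H_2(u)=\mathbb E\{-\log\bar F_u(Y_u)\},\qquad K(u)=H_1(u)+H_2(u)-2 .$$

In the notation of Naveau et al. (2014), $L(f_u;g_u)=1-H_1(u)$ and $K(f_u;g_u)=K(u)$. The non-negative function
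$$\phi(x)=x-1-\log x$$
provides a useful second expression.

**PROPOSITION 1.** *If $K(u)<\infty$, then $x_F=x_G$ and*
$$H_1(u)=\int_u^\tau\bar F_u\,\frac{dG}{\bar G},\qquad K(u)=\mathbb E\,\phi\!\left(\frac{\bar F_u(Y_u)}{\bar G_u(Y_u)}\right).\tag{1}$$

To obtain consistency as the threshold rises, we only ask that
$$\sup_{u<\tau}K(u)<\infty.\tag{2}$$

### 2.1. Meaning of condition (2)

Condition (2) forces each tail to lie between two powers of the other. It covers the Fréchet and Weibull domains of attraction without any second order assumption.

**PROPOSITION 2.** *(i) Under (2), there is a $\gamma\in(0,1]$ such that, for all $u\le x<\tau$,*
$$\bar F_u(x)\le2\bar G_u(x)^\gamma\quad\text{and}\quad\bar G_u(x)\le2\bar F_u(x)^\gamma.\tag{3}$$
*(ii) Suppose that $\bar F$ and $\bar G$ are regularly varying with indices $-\alpha<0$ and $-\beta<0$, or that $x_F=x_G<\infty$ and this is true of $\bar F(\tau-1/x)$ and $\bar G(\tau-1/x)$. Then (2) holds and $K(u)\to(\alpha-\beta)^2/(\alpha\beta)$ as $u\uparrow\tau$.*

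## 3. Asymptotics of the estimator

We observe $X_1,\dots,X_n$ with distribution $F$ and $Y_1,\dots,Y_m$ with distribution $G$. Let $N(x)$ and $M(x)$ count the observations above $x$ in the first and second sample. The estimator of Naveau et al. (2014) can be written as
$$\hat H_1(u)=\frac1{N(u)}\sum_{i:X_i>u}\log\frac{1+M(u)}{1+M(X_i)},\qquad\hat K(u)=\hat H_1(u)+\hat H_2(u)-2,\tag{4}$$
where $\hat H_2$ is obtained by exchanging the samples and $0/0=0$.

At bounded thresholds, no condition on moments, tails or relative sample sizes is needed.

**THEOREM 1.** *Suppose that each of the sequences $(X_i)$ and $(Y_j)$ is strictly stationary, with strong mixing coefficients $O(k^{-a})$ for some $a>0$. The dependence between the two sequences is arbitrary. Fix $u_0<\tau$. Almost surely, as $\min(n,m)\to\infty$,*
$$\sup_{u\le u_0}|\hat H_1(u)-H_1(u)|\to0\ \text{ if }H_1(u_0)<\infty,\qquad\inf_{u\le u_0}\hat H_1(u)\to\infty\ \text{ if }H_1(u_0)=\infty .$$
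*The same holds for $(\hat H_2,H_2)$ and for $(\hat K,K)$.*

The remaining results concern independent data.

**ASSUMPTION 1.** *All the variables $X_i$ and $Y_j$ are independent.*

Let $u_n<\tau$ be deterministic thresholds. We compare them with a level $v_n$ above which about $\log_2n$ observations of the lighter tail are expected. For large $n$, set
$$n\min\{\bar F(v_n),\bar G(v_n)\}=\log_2n,\qquad\rho_n=\max\left\{\frac{\bar F(v_n)}{\bar F(u_n)},\frac{\bar G(v_n)}{\bar G(u_n)}\right\}.$$

**THEOREM 2.** *Suppose that Assumption 1 and (2) hold, and that $m=m_n$ satisfies $n/m\to c\in(0,\infty)$.*

*(i) If $\rho_n\log_3n\to0$, then*
$$\sup_{u\le u_n}|\hat K(u)-K(u)|\to0\quad\text{a.s.}\tag{5}$$

*(ii) Suppose also that, for some $A\ge1$, we have $\bar G_u(x)\le A\bar F_u(x)$ for all $u\le x<\tau$, and $\rho_n\le A\rho_p$ for all large $n$ and $\sqrt n\le p\le n$. If $\rho_n\log_3n\not\to0$, then the convergence in (5) fails with probability one. If in addition $\rho_n\to0$, then $\limsup_n\{\hat K(u_n)-K(u_n)\}>0$ a.s.*

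With $A=1$, the first assumption in (ii) is the stochastic ordering of the excesses. The factor $\log_3n$ arises because, infinitely often, the second sample has no point in a region where about $\frac14\log_2n$ points are expected. Every $X_i$ in that region then contributes a term of order at least $\log_3n$ to the sum in (4).

We turn to the rate of convergence at a fixed threshold. Define
$$\chi_1(x)=\int_u^x\left(\frac1{\bar G_u}-\frac1{\bar F_u}\right)dG_u,\qquad\chi_2(y)=\int_u^y\left(\frac1{\bar F_u}-\frac1{\bar G_u}\right)dF_u .$$

**THEOREM 3.** *Suppose that Assumption 1 holds, that $m=m_n$ satisfies $n/m\to c\in(0,\infty)$, and that $u$ is fixed with $K(u)<\infty$. Then $\sqrt n\{\hat K(u)-K(u)\}$ is bounded in probability if and only if*
$$\int_u^\tau\left(\frac{\bar F_u}{\bar G_u}\right)^2dG_u+\int_u^\tau\left(\frac{\bar G_u}{\bar F_u}\right)^2dF_u<\infty.\tag{6}$$
*In that case it converges in distribution to a centred normal law with variance*
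$$\frac{\operatorname{var}\chi_1(X_u)}{\bar F(u)}+c\,\frac{\operatorname{var}\chi_2(Y_u)}{\bar G(u)}.$$

This variance is zero under the null hypothesis $F_u=G_u$. The last theorem gives the correct normalization at and near the null hypothesis, with no restriction on $n/m$.

**THEOREM 4.** *Let $F$, $G$, $m$ and the deterministic threshold $u$ depend on $n$, with Assumption 1 holding for each $n$. Suppose that $k_n=\min\{n\bar F(u),m\bar G(u)\}\to\infty$ and that*
$$\bar G_u^{\,1+\delta_n}\le\bar F_u,\qquad\bar F_u^{\,1+\delta_n}\le\bar G_u,\qquad k_n\delta_n^2=o(\log k_n)\tag{7}$$
*for some $\delta_n\ge0$. Then, with $\nu=N(u)M(u)/\{N(u)+M(u)\}$,*
$$\frac{\nu\{\hat K(u)-K(u)\}+\frac12\log\nu}{\sqrt{\log\nu}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

The null hypothesis corresponds to $\delta_n=0$ and $K(u)=0$. In that case $\nu\hat K(u)/\log\nu\to-1/2$ in probability, so the estimated divergence is negative with probability tending to one.

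## 4. Applications

### 4.1. Choice of the threshold

Since Theorems 1 and 2 are uniform in $u$, they apply to thresholds chosen from the data.

**COROLLARY 1.** *Suppose that Assumption 1 holds and that $m=m_n$ satisfies $n/m\to c\in(0,\infty)$.*

*(i) Assume (2) and let $\varepsilon>0$. Almost surely, $\hat K(u)-K(u)\to0$ uniformly over all $u$ such that $\min\{N(u),M(u)\}\ge(\log_2n)^{1+\varepsilon}$.*

*(ii) Let $\bar F=\bar G^\theta$ with $0<\theta\le1$, and let $n\bar G(u_n)$ be non-decreasing. Then (5) holds if and only if*
$$\frac{n\bar G(u_n)}{\log_2n\,(\log_3n)^{1/\theta}}\to\infty .$$

In the setting of Proposition 2(ii), any random threshold that tends to $\tau$ and leaves the number of excesses required in (i) therefore gives a strongly consistent estimator of $(\alpha-\beta)^2/(\alpha\beta)$. Part (ii) shows that the condition known for the Hill estimator is too weak here, even when $F=G$.

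The model in (ii) includes strict Pareto tails, and generalized Pareto tails with the same bounded support. In this model (6) holds exactly when $\theta>1/2$. Root-$n$ convergence thus fails for the shape parameters $(-0.1,-0.2)$ and $(-0.1,-0.05)$ of the Weibull–Weibull design in Table 2 of Naveau et al. (2014).

### 4.2. Testing for a change

Let $\Phi$ be the standard normal distribution function, and consider the test that rejects $F_u=G_u$ when
$$\nu\hat K(u)>-\tfrac12\log\nu+z\sqrt{\log\nu}.$$
In the setting of Theorem 4, its asymptotic level is $1-\Phi(z)$. If $\nu K(u)/\sqrt{\log\nu}\to\lambda\in[0,\infty]$ in probability under (7), its power tends to $\Phi(\lambda-z)$.

When $\bar F_u=\bar G_u^\theta$, we have $K(u)=(\theta-1)^2/\theta$. The power then moves from the level to one on the scale $|\theta-1|\asymp\nu^{-1/2}(\log\nu)^{1/4}$. In particular, changes of the parametric size $\nu^{-1/2}$ are asymptotically not detected.

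## 5. Discussion

The estimator (4) is consistent in much greater generality than was known, and the limits of its accuracy come from the few largest observations. Some restrictions remain. Theorems 2 to 4 use independence, Theorems 3 and 4 use deterministic thresholds, and the converse in Theorem 2 requires ordered tails and a regular sequence $\rho_n$. Moreover, the proof of Theorem 4 discards terms of relative order $(\log\nu)^{-1/2}$ even under the null hypothesis. With a few hundred excesses, calibration by permutation remains advisable.

## Appendix

The letter $C$ denotes a non-random constant that may change from line to line.

### Proof of Proposition 1

If $x_F>x_G$, then $\bar G_u(X_u)=0$ with positive probability and $H_1(u)=\infty$. By symmetry, $x_F=x_G$. Continuity gives $-\log\bar G_u(x)=\int_u^xdG/\bar G$, and Fubini's theorem yields the first identity. With $p=\bar F_u(Y_u)/\bar G_u(Y_u)$, that identity reads $H_1(u)=\mathbb Ep$. Since $\bar G_u(Y_u)$ is uniform, $H_2(u)=1-\mathbb E\log p$. The second identity follows.

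### Proof of Proposition 2

(i) Let $C_0\ge1$ bound $H_1$ and $H_2$. Markov's inequality gives $\bar F_u(x)\{-\log\bar G_u(x)\}\le C_0$ for all $u\le x<\tau$. Hence $\bar F$ is at least halved whenever $\bar G$ is divided by $e^{2C_0}$. Iterating $\lfloor-\log\bar G_u(x)/(2C_0)\rfloor$ times proves the first bound with $\gamma=\log2/(2C_0)$. The second is symmetric.

(ii) The increasing map $x\mapsto1/(\tau-x)$ reduces the second case to the first. For large $u$ and all $x\ge1$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $\bar F_u(ux)\le2x^{-\alpha/2}$ and $\bar G_u(ux)\ge x^{-2\beta}/2$. The variables $-\log\bar G_u(X_u)$ are therefore uniformly integrable for large $u$. They converge in law to an exponential variable with mean $\beta/\alpha$, so $H_1(u)\to\beta/\alpha$. For $u\le u_0$ we have $H_1(u)\le H_1(u_0)-\log\bar G(u_0)$, so $H_1$ is bounded. The same argument applies to $H_2$.

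### Proof of Theorem 1

We may take $a<1$. Let $D_m=\sup_x|M(x)/m-\bar G(x)|$. The mixing assumption gives $\operatorname{var}\{M(x)/m\}\le Cm^{-a}$ for every $x$. Chebyshev's inequality on a grid of $G$-quantiles with mesh $m^{-a/4}$ yields
$$\mathbb P(D_m>2m^{-a/4})\le Cm^{-a/4}.$$
This is summable along $m=k^p$ for an integer $p\ge8/a$. For $k^p\le m<(k+1)^p$ we have $D_m\le D_{k^p}+C/k$. Thus, almost surely, $D_m\le m^{-\varepsilon}$ for large $m$, where $\varepsilon=1/(2p)$. Likewise $N(x)/n\to\bar F(x)$ uniformly.

Put $h=-\log\bar G$ and $h_m(x)=\log[(m+1)/\{1+M(x)\}]$. If $\bar G(x)\ge2m^{-\varepsilon}$, then $h_m(x)\le h(x)+\log2$. Otherwise $\varepsilon\log m<h(x)+\log2$, and we use $h_m\le\log(m+1)$. In both cases, for large $m$,
$$0\le h_m\le C(1+h).\tag{8}$$
Also, $h_m\to h$ uniformly on $\{h\le T\}$ for each $T$. For large $n$ and all $u\le u_0$,
$$\hat H_1(u)=\frac1{N(u)}\sum_{X_i>u}h_m(X_i)-h_m(u),\qquad H_1(u)=\frac{\mathbb E\{h(X)\mathbb 1_{X>u}\}}{\bar F(u)}-h(u).$$

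Suppose that $H_1(u_0)<\infty$, which is equivalent to $\mathbb Eh(X)<\infty$. By (8) and the ergodic theorem, for every integer $T$,
$$\limsup_{n,m\to\infty}\frac1n\sum_{i=1}^n|h_m(X_i)-h(X_i)|\le C\,\mathbb E\big[\{1+h(X)\}\mathbb 1_{h(X)>T}\big].$$
The right side tends to zero as $T\to\infty$. Next, $n^{-1}\sum_ih(X_i)\mathbb 1_{X_i>u}$ converges to its mean for rational $u$ and for $u=-\infty$. The convergence is uniform in $u$, because these functions are monotone and the limit is bounded and continuous. This proves the first claim.

Suppose now that $H_1(u_0)=\infty$. The functions $h_m\wedge T$ converge to $h\wedge T$ uniformly on $\mathbb R$, so
$$\liminf_{n,m\to\infty}\ \inf_{u\le u_0}\hat H_1(u)\ge\mathbb E\big[\{h(X)\wedge T\}\mathbb 1_{X>u_0}\big]-h(u_0).$$
Let $T\to\infty$. The statements for $\hat H_2$ and $\hat K$ follow by symmetry and addition.

### Proof of Theorem 2

We first record two bounds in the spirit of Wellner (1978) and Deheuvels et al. (1988).

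**LEMMA 1.** *Let $B(x)=-\sum_{i\le n:X_i>x}\log\bar F_x(X_i)$. For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, almost surely, for all large $n$ and all $x<x_F$,*
$$|N(x)-n\bar F(x)|\le\varepsilon n\bar F(x)+C_\varepsilon\log_2n,\qquad B(x)\le C\{n\bar F(x)+\log_2n\}.$$
*The same holds for the second sample.*

*Proof.* Write $t=\bar F(x)$ and take $\eta\in(0,1)$. Chernoff's bound gives $\mathbb P(|N(x)-nt|>\eta nt)\le2e^{-\eta^2nt/3}$. Since $\mathbb Ee^{B(x)/2}=(1+t)^n$, we also have $\mathbb P\{B(x)>4nt\}\le e^{-nt}$.

Apply these bounds with $n=\lceil(1+\eta)^q\rceil$ and $t=(1+\eta)^{-l}$, for all $l\ge0$ such that $nt\ge6\eta^{-2}\log q$. Here $l=0$ corresponds to $x=-\infty$. The sum of the probabilities over $l$ is $O(q^{-2})$, so almost surely only finitely many of these events occur.

Both $N(x)$ and $B(x)$ are monotone in $n$ and in $x$. For $\eta$ small enough, it follows that eventually $|N(x)-nt|\le\varepsilon nt$ and $B(x)\le5nt$ whenever $nt\ge C'_\varepsilon\log_2n$. Monotonicity in $x$ handles the smaller values of $t$. ∎

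Suppose that $\rho_n\to0$, and fix an integer $T\ge1$. The constants below do not depend on $T$. For $u\le u_n$, choose $z$ with $\bar G_u(z)=e^{-T}$. By (3),
$$(e^{-T}/2)^{1/\gamma}\le\bar F_u(z)\le2e^{-\gamma T}.$$
Both $n\bar F(u)$ and $n\bar G(u)$ are at least $(\log_2n)/\rho_n$. Lemma 1 therefore gives, almost surely,
$$\frac{N(x)}{n\bar F(x)}\to1\quad\text{and}\quad\frac{1+M(x)}{m\bar G(x)}\to1\quad\text{uniformly in }u\le u_n,\ x\in[u,z].\tag{9}$$
Using (1), write $\hat H_1(u)-H_1(u)=Q_1-Q_2+Q_3$, where
$$Q_1=\frac1{N(u)}\sum_{X_i>u}\log\frac{1+M(u)}{1+M(X_i\wedge z)}-\int_u^z\bar F_u\frac{dG}{\bar G},$$
$$Q_2=\int_z^\tau\bar F_u\frac{dG}{\bar G},\qquad Q_3=\frac1{N(u)}\sum_{X_i>z}\log\frac{1+M(z)}{1+M(X_i)}\ \ge0 .$$

**Term $Q_1$.** By (9), uniformly in $u\le u_n$,
$$Q_1=\int_u^z\left\{\frac{N(x)}{N(u)}-\bar F_u(x)\right\}\frac{dG(x)}{\bar G(x)}+o(1)=o(1),$$
since the integrating measure has mass $T$.

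**Term $Q_2$.** By (3), $0\le Q_2\le\int_T^\infty2e^{-\gamma s}ds=Ce^{-\gamma T}$.

**Term $Q_3$.** Choose $b_n$ with $m\bar G(b_n)=C_1\log_2n$. For $C_1$ large enough, Lemma 1 gives $M(x)\ge m\bar G(x)/4$ for all $x\le b_n$, eventually. For $x>b_n$ we have $1+M(x)\ge1\ge m\bar G(x)/(C_1\log_2n)$. By (9), $1+M(z)\le2m\bar G(z)$ eventually. Hence, for $z<x<\tau$,
$$\log\frac{1+M(z)}{1+M(x)}\le\log8-\log\bar G_z(x)+C\,\mathbb 1_{x>b_n}\log_3n .$$
By (3), $-\log\bar G_z(x)\le\gamma^{-1}\{\log2-\log\bar F_z(x)\}$. Summing over the $X_i>z$ gives
$$N(u)Q_3\le C\{N(z)+B(z)+N(b_n)\log_3n\}.$$
We have $\bar G(b_n)\le C\bar G(v_n)$, and (3) turns this into $\bar F(b_n)\le C\bar F(v_n)$. Moreover $\log_2n\le n\bar F(v_n)$. Lemma 1 now yields, for large $n$ and all $u\le u_n$,
$$Q_3\le Ce^{-\gamma T}+C\rho_n\log_3n .$$

The same bounds hold for $\hat H_2$. Letting $n\to\infty$ and then $T\to\infty$ proves (i).

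**The converse.** As a function of the threshold, $\rho_n$ is continuous and non-decreasing. By (3), its limit at $-\infty$ is at most $2(\log_2n/n)^\gamma$. We can therefore lower $u_n$ so that $\rho_n$ becomes $\min(\rho_n,1/\log_3n)$. This preserves the hypotheses of (ii) and does not increase the supremum in (5). It is thus enough to prove the last assertion, and we assume $\rho_n\to0$.

Letting $u\to-\infty$ in the ordering gives $\bar G\le A\bar F$. Hence $\bar G(v_n)\asymp(\log_2n)/n$. Since $u_n<v_n$ for large $n$, the ordering also gives $\rho_n\le A\bar F(v_n)/\bar F(u_n)$.

Choose $w_n$ with $m\bar G(w_n)=\frac14\log_2n$. By (3), $\bar F(w_n)\asymp\bar F(v_n)$, so $n\bar F(w_n)\to\infty$. Consider the event
$$E_n=\{M(w_n)=0,\ N(w_n)\ge n\bar F(w_n)/2\}.$$
Take $u=u_n$. For large $n$ we have $w_n>z$ and, by (9), $1+M(z)\ge\log_2n$. On $E_n$, therefore,
$$Q_3\ge\frac{N(w_n)}{N(u_n)}\log_3n\ge c_1\rho_n\log_3n,$$
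where $c_1>0$ does not depend on $T$. The analogue of $Q_3$ for $\hat H_2$ is non-negative. Consequently, on $E_n$,
$$\hat K(u_n)-K(u_n)\ge c_1\rho_n\log_3n-Ce^{-\gamma T}-o(1).\tag{10}$$

Put $n_q=q^{2q}$ and $I=\{q:\rho_{n_q}\log_3n_q\ge d\}$. If $n_q\le n<n_{q+1}$ and $q$ is large, then $\sqrt n\le n_{q'}\le n$ for all integers $q'\in[3q/4,q]$. By the assumptions on $\rho_n$, for some $d>0$ the set $I$ contains infinitely many such blocks. Hence $\sum_{q\in I}q^{-1/2}=\infty$.

Define $E'_q$ like $E_{n_q}$, but counting only the observations added after stage $n_{q-1}$. For large $q$ these events are independent. The requirement on the first sample has probability tending to one. The requirement on the second has probability at least $\{1+o(1)\}(\log n_q)^{-1/4}$. So $\mathbb P(E'_q)\ge q^{-1/2}$ for large $q$, and almost surely $E'_q$ occurs for infinitely many $q\in I$.

The probability that some $Y_j$ available at stage $n_{q-1}$ exceeds $w_{n_q}$ is $O(q^{-2}\log q)$, which is summable. Thus $E_{n_q}$ also occurs for infinitely many $q\in I$. Letting $T\to\infty$ in (10) gives $\limsup_n\{\hat K(u_n)-K(u_n)\}\ge c_1d$ almost surely.

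### Proof of Corollary 1

(i) Choose $u_n$ with $n\min\{\bar F(u_n),\bar G(u_n)\}=(\log_2n)^{1+\varepsilon/2}$. One of the two ratios defining $\rho_n$ is at most $(\log_2n)^{-\varepsilon/2}$, so (3) gives $\rho_n\le2(\log_2n)^{-\gamma\varepsilon/2}$. By Lemma 1, all the thresholds under consideration eventually lie below $u_n$. Theorem 2(i) applies.

(ii) Here $K(u)=\theta+1/\theta-2$ and $\bar G_u\le\bar F_u$. Moreover $\rho_n=\max(x_n,x_n^\theta)$ with $x_n=\log_2n/\{n\bar G(u_n)\}$, and $x_n\le2x_p$ for large $n$ and $\sqrt n\le p\le n$. Both parts of Theorem 2 apply.

### Proof of Theorem 3

Write $N=N(u)$ and $M=M(u)$. In distribution, the excesses are the first $N$ and $M$ terms of two independent i.i.d. sequences with laws $F_u$ and $G_u$, independent of $(N,M)$. In the next three paragraphs, $X_i$ and $Y_j$ denote these sequences.

Let $R$ and $R^*$ be the distribution functions of $\bar G_u(X_u)$ and $\bar F_u(Y_u)$. Put $W_i=\bar G_u(X_i)$, $V_j=\bar G_u(Y_j)$ and $\psi(v)=\int_{(v,1]}t^{-1}dR(t)$. The $V_j$ are uniform. Almost surely, $R(V_j)=\bar F_u(Y_j)$ and $\psi(V_j)=\int_u^{Y_j}dF_u/\bar G_u$. By Fubini's theorem, $\mathbb E\psi(V_1)=1$ and
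$$\operatorname{var}\psi(V_1)=\mathbb E\frac1{\max(W_1,W_2)}-1=\int_0^1\frac{R(t)^2}{t^2}\,dt.\tag{11}$$
This is the first integral in (6). If it is finite, then $R(t)=o(\sqrt t)$ as $t\downarrow0$, because $R(t)^2/(2t)\le\int_t^{2t}R(s)^2s^{-2}ds$.

**Linearization.** The expansion is of the type introduced by Chernoff and Savage (1958). Suppose only that $R(t)=O(\sqrt t)$. Let $B_t=\#\{j\le M:V_j<t\}$, and put
$$x_t=\frac{1+B_t}{(M+1)t},\qquad\Delta(t)=-\log x_t,\qquad e(t)=\Delta(t)-1+\frac{B_t}{Mt}.$$
Then $\hat H_1(u)=N^{-1}\sum_i\{-\log W_i+\Delta(W_i)\}$. Almost surely, $\Delta\to0$ pointwise as $M\to\infty$, and (8) gives $|\Delta(t)|\le C(1+|\log t|)$ eventually. Hence $\int\Delta^2dR\to0$. Chebyshev's inequality, conditionally on the $V_j$ and the counts, gives
$$\frac1N\sum_{i=1}^N\Delta(W_i)=\int\Delta\,dR+o_P(n^{-1/2})=1-\frac1M\sum_{j=1}^M\psi(V_j)+\int e\,dR+o_P(n^{-1/2}).$$
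We bound $e(t)$ for a given $M$. Since $B_t$ is binomial, $\mathbb Ex_t\le1+1/(Mt)$ and $\mathbb E(1/x_t)\le1$. The inequality $\phi(x)\le x+1/x-2$ then gives $\mathbb E\phi(x_t)\le1/(Mt)$. As $|e(t)-\phi(x_t)|\le1/(Mt)$, we get $\mathbb E|e(t)|\le2/(Mt)$. For $Mt\le1$, the triangle inequality gives directly $\mathbb E|e(t)|\le4-\log(Mt)$. So $\mathbb E|e(t)|\le\kappa(Mt)$, where $\kappa(s)=4-\log s$ on $(0,1]$ and $\kappa(s)=4/s$ on $(1,\infty)$. It follows that
$$\sqrt M\,\mathbb E\int|e|\,dR\le\int_0^\infty\sqrt M\,R(s/M)\,|\kappa'(s)|\,ds .$$
Since $\int_0^\infty\sqrt s\,|\kappa'(s)|\,ds<\infty$, this is $O(1)$. By dominated convergence it is $o(1)$ if $R(t)=o(\sqrt t)$.

Now add the symmetric expansion of $\hat H_2$. If $R$ and $R^*$ are both $O(\sqrt t)$, then
$$\hat K(u)-K(u)=\frac1N\sum_{i=1}^N\{\chi_1(X_i)-\mathbb E\chi_1(X_u)\}+\frac1M\sum_{j=1}^M\{\chi_2(Y_j)-\mathbb E\chi_2(Y_u)\}+O_P(n^{-1/2}).\tag{12}$$
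Under (6), the remainder is $o_P(n^{-1/2})$ and both variances are finite. Since $N/n\to\bar F(u)$ and $M/n\to\bar G(u)/c$, the stated normal limit follows.

**Necessity.** Return to the full samples and assume that $\sqrt n\{\hat K(u)-K(u)\}=O_P(1)$. Choose $y_n$ with $\bar G(y_n)=1/n$, and consider two events:

- no $Y_j$ exceeds $y_n$;
- exactly one $Y_j$ exceeds $y_n$, and it exceeds $y_{2n}$.

Both probabilities have positive limits, so $\sqrt n\{\hat K(u)-K(u)\}$ remains bounded in probability conditionally on either event.

Take a sample conditioned on the first event, and replace $Y_1$ by an independent draw from $G_{y_{2n}}$. Up to order, the result is a sample conditioned on the second event. The two values $\hat K$ and $\hat K'$ of the estimator therefore differ by $O_P(n^{-1/2})$.

Under this replacement no count $M(x)$ decreases, $M(u)$ increases by at most one, and $M(x)$ changes from 0 to 1 on $(y_n,y_{2n}]$. Furthermore, $\hat H_2$ is an average of terms in $[0,\log(n+1)]$, one of which is changed or added. Hence
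$$\hat K-\hat K'\ge\frac{N(y_n)-N(y_{2n})}{n}\log2-O_P\!\left(\frac{\log n}n\right).$$
The binomial variable $N(y_n)-N(y_{2n})$ is thus $O_P(\sqrt n)$, and by Chebyshev's inequality its mean is $O(\sqrt n)$. That is, $\bar F(y_n)-\bar F(y_{2n})=O(n^{-1/2})$. Since $x_F=x_G$, summing along $n,2n,4n,\dots$ gives $\bar F(y_n)=O(n^{-1/2})$. So $R(t)=O(\sqrt t)$, and by symmetry $R^*(t)=O(\sqrt t)$. Therefore (12) holds.

Suppose that the first integral in (6) is infinite. Since $\log\bar F_u(Y_u)$ is square integrable, (11) shows that $\chi_2(Y_u)$ has infinite variance. For i.i.d. variables $\zeta_j$ and any $\lambda>0$, the concentration inequality of Esseen (1968) states that
$$\sup_x\mathbb P\Big(x\le\sum_{j=1}^M\zeta_j\le x+\lambda\Big)\le\frac{C\lambda}{\{M\,\mathbb E\min(|\zeta_1-\zeta_2|,\lambda)^2\}^{1/2}} .$$
When the variance is infinite and $\lambda$ is a fixed multiple of $\sqrt M$, the right side tends to zero. Apply this to the second sum in (12), conditionally on $M$ and on the first sample. It contradicts boundedness in probability. The second integral in (6) is treated symmetrically.

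### Proof of Theorem 4

Condition on $N=N(u)$ and $M=M(u)$, and note that $\min(N,M)/k_n\to1$ in probability. By symmetry and a subsequence argument, it suffices to treat deterministic counts with $M\le N$, $M\to\infty$ and $M\delta^2=o(\log M)$, where $\delta=\delta_n$. By (7), $K(u)\le2\delta$ is finite. Put $\sigma^2=1+M/N=M/\nu\in[1,2]$.

Let $Y_{(1)}>\dots>Y_{(M)}$ be the excesses of the second sample, and set
$$V_j=\bar G_u(Y_{(j)}),\quad s_j=\bar F_u(Y_{(j)}),\quad p_j=\frac{s_j}{V_j},\quad a_j=\log\Big(1+\frac1j\Big),\quad t_j=\frac1{Ma_j}.$$
The $V_j$ are uniform order statistics, and $j/M\le t_j\le(j+1)/M$. Let $U_1,\dots,U_N$ be the values of $\bar F_u$ at the excesses of the first sample. They are independent uniform variables. Define
$$\tilde U(s)=\frac{1+\#\{i\le N:U_i<s\}}{N+1},\qquad r_j=\frac{\tilde U(s_j)}{t_j},\qquad w_j=\frac{r_j}{p_j}.$$

With $S_j=N(Y_{(j)})$, formula (4) becomes
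$$\hat H_1(u)=\frac1N\sum_{j=1}^Ma_jS_j,\qquad\hat H_2(u)=\frac1M\sum_{j=1}^M\log\frac{N+1}{1+S_j}.$$
Stirling's formula and $\log(ja_j)=-1/(2j)+O(j^{-2})$ give $\sum_j\log(Ma_j)=M-\log M+O(1)$. Substituting $1+S_j=(N+1)t_jr_j$, we obtain
$$M\hat K(u)=\sum_j\phi(r_j)-\sigma^2\log M+\frac1N\sum_jr_j+O(1).\tag{13}$$
The identity $\phi(pw)=\phi(p)+(p-1)(w-1)+\phi(w)$ splits the first sum into three terms, which we call $Q_1$, $Q_2$ and $Q_3$ in this order.

By (7), $|\log p_j|\le\delta\log(1/V_j)$. The event $\Omega=\{V_1\ge M^{-2}\}$ has probability at least $1-1/M$. On $\Omega$, for large $M$,
$$|p_j-1|\le2\delta\log(1/V_j)\le M^{-1/3}.\tag{14}$$
Write $\|Z\|=\{\mathbb E(Z^2\mathbb 1_\Omega)\}^{1/2}$.

**Approximation by a random walk.** Represent $V_j=\Gamma_j/\Gamma_{M+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. Extend $(U_i)$ to an infinite i.i.d. sequence, take an independent Poisson variable $N'$ with mean $N$, and let $\Pi(s)=\#\{i\le N':U_i<s\}$. Then
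$$Z_j=(\Gamma_j-j)+\Big\{\frac MN\Pi(j/M)-j\Big\},\qquad0\le j\le M,$$
is a random walk. Its increments $\zeta_j$ are i.i.d. and centred, with variance $\sigma^2$ and uniformly bounded fourth moment. In particular $\mathbb EZ_j^4\le Cj^2$. We claim that
$$w_j-1=\frac{Z_j}j+\varepsilon_j,\qquad\|\varepsilon_j\|\le C(j^{-2/3}+M^{-1/2}).\tag{15}$$

To see this, let $\mathbb U(s)=N^{-1}\#\{i\le N:U_i<s\}-s$. On $\Omega$,
$$t_j(w_j-1)=V_j-\frac jM+\frac{\mathbb U(s_j)}{p_j}+O(1/M).$$
We make three replacements on the right side.

1. Given the second sample, $\mathbb U(s_j)-\mathbb U(j/M)$ has second moment at most $|s_j-j/M|/N$. By (14), $\mathbb E(|s_j-j/M|\mathbb 1_\Omega)\le Cj^{2/3}/M$. Also $\|(1/p_j-1)\mathbb U(j/M)\|\le Cj^{1/2}M^{-4/3}$. So replacing $\mathbb U(s_j)/p_j$ by $\mathbb U(j/M)$ costs at most $Cj^{1/3}/M$ in norm.
2. We have $\Gamma_j/M-V_j=V_j(\Gamma_{M+1}/M-1)$, a product of independent factors. So replacing $V_j$ by $\Gamma_j/M$ costs at most $CjM^{-3/2}$.
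3. Given $N'$, the variable $|\Pi(s)-N\{\mathbb U(s)+s\}|$ is binomial with parameters $|N'-N|$ and $s$. Its unconditional second moment is at most $s\sqrt N+s^2N$. So replacing $\mathbb U(j/M)$ by $\Pi(j/M)/N-j/M$ costs at most $j^{1/4}/M+jM^{-3/2}$.

The resulting main term is $Z_j/M$. Dividing by $t_j$ and using $|a_j-1/j|\le j^{-2}$ proves (15). It follows that $\|w_j-1\|\le Cj^{-1/2}$ and that $N^{-1}\sum_jr_j=O_P(1)$.

**Term $Q_1$.** Up to order, $Q_1=\sum_j\phi(p_j)$ is a sum of $M$ i.i.d. variables. Their mean is $K(u)$ by (1). Their second moment is $O(\delta^4)$, because $\phi(p)\le(\log p)^2e^{|\log p|}$. Since $M\delta^4\to0$, we get $Q_1=MK(u)+o_P(1)$.

**Term $Q_2$.** The exponential order statistic $\log(1/V_j)$ has mean $\sum_{i=j}^M1/i$ and variance at most 2. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb E(|Q_2|\mathbb 1_\Omega)\le C\delta\sum_{j=1}^Mj^{-1/2}\log(eM/j)\le C\delta\sqrt M=o(\sqrt{\log M}).$$

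**Term $Q_3$.** We have $w_j=(V_j/t_j)\,\tilde U(s_j)/s_j$. If $U_{(i)}$ denote the increasing order statistics of $U_1,\dots,U_N$ and $U_{(N+1)}=1$, then
$$\inf_{0<s\le1}\frac{\tilde U(s)}s\ge\min_{i\le N+1}\frac i{(N+1)U_{(i)}}.$$
Almost surely, $0<\inf_j\Gamma_j/j\le\sup_j\Gamma_j/j<\infty$. The exponential representation of both sets of order statistics therefore gives $1/\min_jw_j=O_P(1)$.

By (15), the sums $\sum_j\varepsilon_j^2$, $\sum_j|\varepsilon_jZ_j|/j$ and $\sum_j|Z_j/j|^3$ have bounded expectations on $\Omega$. Hence $\sum_j|w_j-1|^3=O_P(1)$. Since $|\phi(w)-(w-1)^2/2|\le|w-1|^3/\min(1,w)$, we conclude that
$$Q_3=\tfrac12\mathcal Q+O_P(1),\qquad\mathcal Q=\sum_{j=1}^M\frac{Z_j^2}{j^2}.$$

Summation by parts gives
$$\sum_{j=1}^M\frac{Z_j^2}{j(j+1)}=\sum_{j=1}^M\frac{\zeta_j^2}j+2\mathcal M-\frac{Z_M^2}{M+1},\qquad\mathcal M=\sum_{j=1}^M\frac{Z_{j-1}\zeta_j}j .$$
The left side differs from $\mathcal Q$ by $O(1)$ in mean, and $\sum_j\zeta_j^2/j$ has bounded variance. Therefore
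$$\mathcal Q=\sigma^2\log M+2\mathcal M+O_P(1).$$

The martingale $\mathcal M$ has variance $O(\log M)$, so $\mathcal Q/(\sigma^2\log M)\to1$ in probability. The sum of the conditional variances of its increments is
$$\sigma^2\sum_j\frac{Z_{j-1}^2}{j^2}=\sigma^2\mathcal Q+O_P(1)=\sigma^4\log M\,\{1+o_P(1)\}.$$
The sum of their fourth moments is at most $C\sum_jj^{-2}=O(1)$, which gives the Lindeberg condition. The martingale central limit theorem with a constant limiting variance (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it) yields $\mathcal M/(\sigma^2\sqrt{\log M})\xrightarrow{d}\mathcal N(0,1)$.

Inserting the three terms in (13) and dividing by $\sigma^2$, we find
$$\nu\{\hat K(u)-K(u)\}=-\tfrac12\log M+\frac{\mathcal M}{\sigma^2}+o_P(\sqrt{\log M}).$$
Since $\log\nu=\log M+O(1)$, the theorem is proved.

## References

- Bates, S., E. Candès, L. Lei, Y. Romano, and M. Sesia (2023). Testing for outliers with conformal p-values. *Annals of Statistics* 51, 149–178.
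- Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.
- Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics* 29, 972–994.
- Csörgő, M. and L. Horváth (1988). On the distributions of $L_p$ norms of weighted uniform empirical and quantile processes. *Annals of Probability* 16, 142–161.
- Deheuvels, P., E. Haeusler, and D. M. Mason (1988). Almost sure convergence of the Hill estimator. *Mathematical Proceedings of the Cambridge Philosophical Society* 104, 371–381.
- Engelke, S., P. Naveau, and C. Zhou (2026). A Kullback–Leibler divergence test for multivariate extremes: theory and practice. arXiv:2602.02316.
- Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 9, 290–308.
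- Gnettner, F., C. Kirch, and A. Nieto-Reyes (2023). Symmetrisation of a class of two-sample tests by mutually considering depth ranks including functional spaces. arXiv:2308.09869.
- Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Kim, D., S. Lee, and W. Wang (2011). The asymptotic behavior of linear placement statistics. *Statistics and Probability Letters* 81, 326–336.
- Naveau, P., A. Guillou, and T. Rietsch (2014). A non-parametric entropy-based approach to detect changes in climate extremes. *Journal of the Royal Statistical Society, Series B* 76(5). doi:10.1111/rssb.12058.
- Orban, J. and D. A. Wolfe (1982). A class of distribution-free two-sample tests based on placements. *Journal of the American Statistical Association* 77, 666–672.
- Rodionov, I. V. (2017). On discrimination between two close distribution tails. arXiv:1702.05641.
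- Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 45, 73–88.
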